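\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

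\begin{document}

\title{\textbf{Selection among Tangent Draws for Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_{i+1}=\Phi(X_i,U_i)$ be a Harris ergodic Markov chain with invariant law $\mu$. A tangent draw is a further successor of the current state, computed from an independent copy of $U_i$. We use tangent draws to choose the next state. With $M$ candidates per step, a rule that sees only the candidate states produces a single trajectory whose unweighted averages are asymptotically normal with variance
\[
\sigma_f^2/M,
\]
where $\sigma_f^2$ is the asymptotic variance of the original chain. This holds for every $f\in L^2(\mu)$ whose stationary partial sums have variance $O(N)$. The rule does not depend on $f$, and it depends on the chain only through a block length. For a run of length $N$, block length $\sqrt N$ works whenever the $\beta$-mixing coefficients are $o(1/k)$.

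For the same chains and observables, we find the local asymptotic minimax risk over all algorithms that sample transitions from adaptively chosen states. Per transition it equals $(\int s_f\,d\mu)^2$, where $s_f$ is the one-step standard deviation of the solution of Poisson's equation. Selection with a state-dependent number of draws comes arbitrarily close to this value. The variance $\sigma_f^2/M$ is optimal among algorithms whose queried states are distributed according to $\mu$. If the rule may inspect a growing number of auxiliary variables, the asymptotic variance is zero, at one evaluation of $\Phi$ per step. An autoregressive example shows that Harris ergodicity cannot be dropped.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates an expectation $\mu(f)$ by averaging $f$ along a chain with invariant law $\mu$. After $N$ steps the error is typically close to $\Normal(0,\sigma_f^2/N)$. A further successor of a state already visited can be cheaper than a new step, because work done at that state is shared. It is therefore natural to ask how much such successors are worth.

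Bou-Rabee and de la Pe\~na \cite{BD} attach one independent successor $\widetilde X_{i+1}$ to each state $X_i$ of a backbone chain. They show that averages of these \emph{tangent draws} are consistent. Using \cite{DYA}, they prove that the variance constant of the tangent average satisfies $\sigma_f^2\le2\widetilde\sigma_f^{\,2}$. They also observe that averaging many tangent draws only replaces $f$ by $Pf$, so that the fluctuations of the backbone remain \cite[Remark~2.4]{BD}.

We show that these fluctuations can be reduced by letting the tangent draws compete for the role of next state. With one tangent draw per step the variance becomes exactly $\sigma_f^2/2$, and the factor $2$ turns out to be an information bound. With more draws in suitable places, a single trajectory competes with every branching algorithm.

\subsection{Chains and Observables}

Let $S$ and $\A$ be standard Borel spaces, let $\Phi:S\times\A\to S$ be measurable, and let
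\begin{equation}\label{eq:chain}
X_{i+1}=\Phi(X_i,U_i),\qquad (U_i)\ \text{i.i.d.\ with law }\nu .
\end{equation}
Gibbs, Metropolis, Langevin and Hamiltonian samplers all have this form. The kernel $P$ is \emph{Harris ergodic} if it has an invariant law $\mu$ and $\|P^k(x,\cdot)-\mu\|_{\TV}\to0$ for every $x$. In that case
\[
\beta(k):=\int\|P^k(x,\cdot)-\mu\|_{\TV}\,\mu(dx)\longrightarrow0,
\]
possibly very slowly. We work with the class of observables
\[
\V=\Bigl\{f\in L^2(\mu):\ \sup_{N\ge1}\frac1N\Var_\mu\Bigl(\sum_{i=1}^Nf(X_i)\Bigr)<\infty\Bigr\}.
\]
It contains every $f\in L^2(\mu)$ with a finite time-average variance constant. For $f\in\V$, Section~\ref{sec:poisson} gives a solution $h$ of Poisson's equation $h-Ph=f-\mu(f)$. Put
\[
s_f(x)^2=\Var\bigl(h(X_1)\mid X_0=x\bigr),\qquad
\sigma_f^2=\mu(s_f^2),\qquad \rho_f=\mu(s_f).
\]
Then $\rho_f\le\sigma_f<\infty$, and $\sigma_f^2$ is the variance in the central limit theorem (CLT) for the chain. It equals the time-average variance constant when $h\in L^2(\mu)$.

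\subsection{The Selected Chain}

An \emph{allocation} is a measurable map $m:S\to\{1,\dots,M\}$. It gives the number of candidates at each state. A \emph{feature map} is a measurable map $\varphi$ from $S\times\A$ to a separable real Hilbert space $\Hs$, with $\|\varphi\|\le\frac12$. We use two examples in $\Hs=\ell^2$.

\begin{enumerate}
\item \textbf{State features.} Let $(C_l)_{l\ge1}$ enumerate a countable algebra generating the $\sigma$-field of $S$, and put $\varphi(x,u)=(2^{-l-1}\one_{C_l}(\Phi(x,u)))_l$. A rule based on these features sees only the candidate states.
\item \textbf{Input features.} Let $(C'_l)_{l\ge1}$ enumerate such an algebra on $S\times\A$, and put $\varphi(x,u)=(2^{-l-1}\one_{C'_l}(x,u))_l$. A rule based on these features need not evaluate $\Phi$ at the rejected candidates.
\end{enumerate}

\begin{definition}[Selected chain]\label{def:selected}
Fix a block length $L$, a run length $N>2L$ and a gain $\gamma>0$, and let $n=\lceil N/(2L)\rceil$. Run \eqref{eq:chain} for $L$ steps from an initial law $\lambda$, and call the result $Y_0$. At step $i\ge0$, draw $U_i^1,\dots,U_i^M$ independently from $\nu$. With $m=m(Y_i)$, put
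\[
\psi_i^j=\varphi(Y_i,U_i^j)-\frac1m\sum_{l=1}^m\varphi(Y_i,U_i^l),\qquad 1\le j\le m .
\]
Choose an index $J_i\le m$ as described below, and set $Y_{i+1}=\Phi(Y_i,U_i^{J_i})$.

Round $k$ consists of the steps $2(k-1)L\le i<2kL$. Let $W_k=\sum_{i<2kL}\psi_i^{J_i}$, with $W_0=0$. Round $k$ has two phases of $L$ steps each.
\begin{itemize}
\item \emph{Free phase.} Each $J_i$ is uniform.
\item \emph{Steered phase.} Start with $D=1$. At step $i$ compute $t^j=(\gamma/L)\ip{W_{k-1}}{\psi_i^j}$. If
\begin{equation}\label{eq:test}
|D-1|+\max_j|t^j|\le\tfrac12,
\end{equation}
choose $J_i=j$ with probability $(D-t^j)/(mD)$ and replace $D$ by $D-t^{J_i}$. Otherwise choose $J_i$ uniformly and leave $D$ unchanged.
\end{itemize}
The estimator is $\bar f_N=N^{-1}\sum_{i=1}^Nf(Y_i)$.
\end{definition}

The probabilities sum to one because $\sum_jt^j=0$. The vector $W_k$ records which regions have been chosen more often than their share of the offers, and the rule leans slightly against them.

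We call block lengths $L=L_N$ \emph{valid} if
\begin{equation}\label{eq:valid}
L\to\infty,\qquad L/N\to0,\qquad (N/L)\,\beta(L)\to0 .
\end{equation}
Every Harris ergodic chain has valid block lengths: let $N/L$ grow slowly enough. The choice $L=\lceil\sqrt N\rceil$ is valid whenever $\beta(k)=o(1/k)$, and in particular for every geometrically ergodic chain. In all limit theorems below we take $\gamma=(\log n)^{-3}$.

\subsection{Main results}

\begin{theorem}[Variance of the selected chain]\label{thm:clt}
Let $P$ be Harris ergodic. Use state features, a fixed allocation $m$ and valid block lengths. Then for every initial law and every $f\in\V$,
\[
\sqrt N\bigl(\bar f_N-\mu(f)\bigr)\xrightarrow{d}\Normal\bigl(0,\mu(s_f^2/m)\bigr).
\]
In particular, for $m\equiv M$ the asymptotic variance is $\sigma_f^2/M$.
\end{theorem}

The same trajectory serves all observables, and Poisson's equation is never solved. To first order, a tangent draw is worth exactly as much as a step of the chain. A constant allocation therefore pays off when tangent draws are cheaper than steps, and the extreme case is the following.

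\begin{corollary}[Visible auxiliary variables]\label{cor:zero}
Let $P$ be Harris ergodic. Use input features, valid block lengths and $m\equiv M_N$, where $M_N\to\infty$ and $M_N\le n$. The run evaluates $\Phi$ only $N+L$ times, and $\sqrt N(\bar f_N-\mu(f))\to0$ in probability for every initial law and every $f\in\V$.
\end{corollary}

Now suppose that only states are visible. A \emph{branching algorithm} with budget $B$ makes at most $B$ calls. Each call names a state $x$, chosen in any adaptive and possibly random way, and returns a draw from $P(x,\cdot)$. The algorithm then outputs an estimate $\hat\mu_B$ of $\mu(f)$. Parallel chains, restarts and splitting methods are all of this type. Section~\ref{sec:info} defines the local asymptotic minimax risk $\Risk(\hat\mu)$. It is the truncated mean square of $\sqrt B$ times the error, maximized over perturbations of $P$ of size $B^{-1/2}$.

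\begin{theorem}[Optimality]\label{thm:opt}
Let $P$ be Harris ergodic and let $f\in\V$.
\begin{enumerate}[label=(\alph*)]
\item Every branching algorithm has $\Risk(\hat\mu)\ge\rho_f^2$.
\item Suppose that an algorithm queries states $x_1,\dots,x_B$ with $B^{-1}\sum_kq(x_k)\to\mu(q)$ in probability under $P$, for each bounded measurable $q$. Then $\Risk(\hat\mu)\ge\sigma_f^2$. The selected chain of Theorem~\ref{thm:clt} with $m\equiv M$ attains this bound.
\item There are branching algorithms $\hat\mu^{(K)}$, $K\ge2$, with $\lim_{K\to\infty}\Risk(\hat\mu^{(K)})=\rho_f^2$. Each outputs the unweighted average along one selected chain, whose allocation is chosen by pilot runs. They depend on $P$ only through a valid sequence of block lengths.
\end{enumerate}
\end{theorem}

So branches of length one are enough: deeper trees cannot lower the leading constant. The gain over independent chains can be arbitrarily large. For example, take a cycle of $k$ states that is traversed deterministically, except that one state holds with probability $\frac12$. There $\rho_f^2=2\sigma_f^2/(k+1)$.

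The constant $\rho_f^2$ is due to Webber, Aristoff and Simpson \cite{WAS}. They derive it as a variance bound for weighted ensemble methods, and approach it with a population of weighted particles designed from the Poisson solution. Theorem~\ref{thm:opt} extends the lower bound to all branching algorithms, and approaches it with one unweighted trajectory and no prior knowledge of $h$. Part (b) extends the efficiency of the ergodic average among estimators based on one ordinary trajectory \cite{Penev,GW}. Rejected proposals and auxiliary variables have also been used to build control variates for a given observable \cite{DJ,HG}.

Other methods modify the trajectory using its history. Rotor walks \cite{HP}, self-repellent walks \cite{DHE} and true self-avoiding walks \cite{DA} reduce the error on discrete spaces. Score-repellent sampling \cite{SRMC} works on continuous spaces and uses the score of the target. Markov chain quasi-Monte Carlo uses inputs that do not depend on the state, which is more restrictive than our setting. It has consistency theorems \cite{CDO} and existence results near the Monte Carlo rate \cite{DRZ}, while faster rates have been proved under strong assumptions \cite{Chen}; see \cite{Owen}.

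The linear feedback in Definition~\ref{def:selected} comes from online thinning and vector balancing \cite{DFGR,ALS,DM}. There, the items offered do not depend on earlier choices. Here every choice changes all later candidates, so a small bias could be amplified by the dynamics. The variable $D$ deals with this. It makes the likelihood ratio of a whole phase \emph{affine} in $W_{k-1}$, apart from rare events, and the chain then responds linearly to the feedback. This gives a finite-sample bound with absolute constants (Theorem~\ref{thm:finite}).

Section~\ref{sec:CI} gives asymptotically exact confidence intervals. Section~\ref{sec:ar1} shows that Theorem~\ref{thm:clt} and Corollary~\ref{cor:zero} fail for an ergodic chain that is not Harris, whatever the rule.

\section{Structure of the Selected Chain}

Throughout Sections 2--5, $P$ is Harris ergodic. The letter $C$ denotes absolute constants.

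\subsection{Martingale Decomposition}\label{sec:poisson}

We first record the classical decomposition \cite{GL} under our assumptions. Let $f\in\V$, and subtract a constant so that $\mu(f)=0$. For a signed measure $\xi$, write $\|\xi\|_f=\int(1+|f|)\,d|\xi|$. By \cite[Theorems 14.3.3 and 14.3.4]{MT}, there is a state $x_*$ with $\sup_kP^k|f|(x_*)<\infty$ such that
\[
\omega(y):=\sum_{k\ge0}\|P^k(y,\cdot)-P^k(x_*,\cdot)\|_f<\infty\qquad\text{for $\mu$-a.e.\ }y .
\]
Put $h(y)=\sum_{k\ge0}(P^kf(y)-P^kf(x_*))$ when $\omega(y)<\infty$, and $h(y)=0$ otherwise. Then $|h|\le\omega$.

\begin{lemma}[Martingale increments]\label{lem:poisson}
The function $H(x,y)=h(y)-h(x)+f(x)$ lies in $L^2(\mu\otimes P)$, and $\int H(x,y)P(x,dy)=0$ for $\mu$-a.e.\ $x$.
\end{lemma}

\begin{proof}
For $0<r<1$ let $h_r=\sum_kr^kP^kf$ and $H_r(x,y)=h_r(y)-Ph_r(x)$. Since $rPh_r=h_r-f$,
\begin{align*}
\|H_r\|_2^2=\|h_r\|_2^2-\|Ph_r\|_2^2&\le2\mu(fh_r)-\mu(f^2)\\
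&=(1-r)^2\sum_{N\ge1}r^{N-1}\Var_\mu\Bigl(\sum_{i=1}^Nf(X_i)\Bigr).
\end{align*}
This is bounded in $r$ because $f\in\V$. Moreover,
\[
H_r(x,y)=h_r(y)-h_r(x)+f(x)-(1-r)Ph_r(x).
\]
As $r\uparrow1$, the last term tends to zero in $L^2$ by the mean ergodic theorem. Also $h_r(y)-h_r(x)\to h(y)-h(x)$ almost everywhere, by dominated convergence. So $H_r\to H$ in probability. The $L^2$ bound gives $H\in L^2$ and convergence in $L^1$, which preserves the conditional centering.
\end{proof}

Thus $h-Ph=f$ and $s_f(x)^2=\int H(x,y)^2P(x,dy)$ almost everywhere. On the $\mu$-null set of $x$ where centering or square integrability fails, we set $H(x,\cdot)=0$ and $s_f(x)=0$. With $g=h-f$,
\begin{equation}\label{eq:decomp}
f(y)=H(x,y)+g(x)-g(y)\qquad(\mu\otimes P)\text{-a.e.}
\end{equation}
The CLT for the stationary chain, with variance $\sigma_f^2$, now follows from the martingale CLT.

\subsection{The Likelihood Ratio of a Steered Phase}

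Record step $i$ as $Z_i=(Y_i,U_i^1,\dots,U_i^M,J_i)$. Let $\Lambda$ be the law of $z=(x,u^1,\dots,u^M,j)$ when $x\sim\mu$, the $u^l$ are i.i.d.\ with law $\nu$, and $j$ is uniform on $\{1,\dots,m(x)\}$. For a function $F$ on $S\times\A$, put
\[
\bar F(z)=\frac1{m(x)}\sum_{l\le m(x)}F(x,u^l),\qquad F^\circ(z)=F(x,u^j)-\bar F(z).
\]
Let $\mathcal K\subset L^2(\Lambda)$ be the closed subspace of functions whose sum over $j\le m(x)$ vanishes. For $F\in L^2(\mu\otimes\nu)$ we have $F^\circ\in\mathcal K$ and
\begin{equation}\label{eq:circ}
\|F^\circ\|^2\le\int\Var_\nu\bigl(F(x,\cdot)\bigr)\,\mu(dx).
\end{equation}
Write $\psi=\varphi^\circ$, so that $\|\psi\|\le1$. For $a\in\Hs$, let $G_a=\ip a\psi\in\mathcal K$.

A \emph{fair phase} is a sequence $(Z_0,\dots,Z_{L-1})$ started from $\mu$ and run with uniform indices. Its states form the stationary chain. We write $\E_0$ for its expectation. For $G\in\mathcal K$, the sum $\Sigma(G)=\sum_{i<L}G(Z_i)$ is then a sum of martingale differences, so $\E_0\Sigma(G)^2=L\|G\|^2$.

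Let $D(w)$ be the final value of $D$, computed along a phase with $w$ in place of $W_{k-1}$. Define
\[
\Theta_l=\frac\gamma L\sum_{i<l}G_w(Z_i),\qquad
\varepsilon(w)^2=\E_0\bigl(D(w)-1+\Theta_L\bigr)^2 .
\]

\begin{lemma}[Linear response]\label{lem:LR}
Fix $w\in\Hs$.
\begin{enumerate}[label=(\alph*)]
\item A steered phase started from $\mu$ has density $D(w)\in[\frac12,\frac32]$ with respect to a fair phase, and $\E_0(D(w)-1)^2\le\gamma^2\|G_w\|^2/L$.
\item For $G\in\mathcal K$,
\[
\bigl|\E_0[D(w)\Sigma(G)]+\gamma\ip{G_w}G\bigr|\le\varepsilon(w)\sqrt L\,\|G\| .
\]
\item For $p\ge2$,
\[
\varepsilon(w)^2\le\Bigl(\frac{8\gamma}L\Bigr)^p\E_0|\Sigma(G_w)|^p
+ML\Bigl(\frac{4\gamma}L\Bigr)^p\int|G_w|^p\,d\Lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At each step, the probability of the chosen index divided by $1/m$ equals the new value of $D$ divided by the old one. These ratios telescope. The test \eqref{eq:test} keeps $D$ in $[\frac12,\frac32]$. Its outcome is known before the index is drawn, so under $\E_0$ the variable $D(w)-1$ is a martingale transform of $-\Theta$ with multipliers in $\{0,1\}$. Hence $\E_0(D(w)-1)^2\le\E_0\Theta_L^2=\gamma^2\|G_w\|^2/L$.

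(b) Orthogonality of martingale differences gives $\E_0[(1-\Theta_L)\Sigma(G)]=-\gamma\ip{G_w}G$. Apply the Cauchy--Schwarz inequality to the remainder.

(c) Let $\Xi$ be the maximum of all $|\Theta_l|$, $l\le L$, and of all $|t^j|$ computed during the phase. If $\Xi\le\frac14$, then by induction every test is passed, and $D(w)=1-\Theta_L$. Otherwise $|D(w)-1+\Theta_L|\le\frac12+\Xi\le4\Xi$. Thus $\varepsilon(w)^2\le\E_0(4\Xi)^p$. Bound the maximum of the $|\Theta_l|$ by Doob's inequality, and the maximum of the $|t^j|^p$ by their sum.
\end{proof}

\subsection{Coupling and Consistency}

The free phases allow a coupling of the type introduced by Berbee \cite{Berbee}. Define the \emph{reset process} by running Definition~\ref{def:selected} with two changes. First, start from $Y_0\sim\mu$. Second, at the end of each free phase, replace the current state using a maximal coupling of $P^L(x,\cdot)$ and $\mu$, where $x$ is the state at the start of the round. Such couplings can be chosen measurably in $x$ on a standard Borel space.

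Let $\F_k$ be the history of the reset process up to the end of round $k$, with $\F_0=\sigma(Y_0)$ and $\F_{-1}$ trivial.

\begin{lemma}[Domination and coupling]\label{lem:coupling}
The reset process has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Given $\F_{k-1}$, the steered phase of round $k$ has density $D(W_{k-1})$ with respect to a fair phase.
\item Given $\F_{k-2}$, each phase of round $k$ has law at most $\frac32$ times that of a fair phase.
\item It can be coupled with the selected chain so that the two agree for $n$ rounds, except with probability at most
\[
\eta:=\|\lambda P^L-\mu\|_{\TV}+\tfrac32n\beta(L).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\F_{k-1}$, the state after the reset has law $\mu$, so (a) follows from Lemma~\ref{lem:LR}(a). This also proves (b) for steered phases. Consequently the last state of round $k-1$ has law at most $\frac32\mu$ given $\F_{k-2}$, which proves (b) for free phases. It follows that each reset moves the state with probability at most $\frac32\beta(L)$. Couple the initial states maximally, and use the same randomness until the first discrepancy. This gives (c).
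\end{proof}

With valid block lengths, $\eta\to0$ for every initial law $\lambda$.

\begin{lemma}[Law of large numbers]\label{lem:lln}
Use valid block lengths, with any features and allocations. For every $q\in L^1(\mu)$, we have $N^{-1}\sum_{i<N}q(Y_i)\to\mu(q)$ in probability.
\end{lemma}

\begin{proof}
It is enough to treat the reset process. By Lemma~\ref{lem:coupling}(b), the average of $q$ over a complete phase differs from $\mu(q)$ in $L^1$ by at most
\[
\frac32\,\E_\mu\Bigl|\frac1L\sum_{i<L}q(X_i)-\mu(q)\Bigr| .
\]
This tends to zero by the ergodic theorem. The last, incomplete phase contributes $O(L/N)$ in $L^1$.
\end{proof}

\section{Variance Reduction}\label{sec:variance}

The next theorem compares a sum along the selected trajectory with the corresponding sum averaged over all candidates. It is the main estimate of the paper.

\begin{theorem}[Finite-sample comparison]\label{thm:finite}
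There is an absolute constant $\kappa\in(0,1]$ with the following property. Let $0<\delta\le\frac12$ and $p=\log(Mn^3/\delta)$, and suppose that $\gamma\le\kappa/p^2$. For any feature map and allocation there is an event $E$, on an enlarged probability space, with $\Prob(E)\ge1-\delta-\eta$, such that for every $G\in\mathcal K$
\begin{equation}\label{eq:oracle}
\Bigl\|\one_E\sum_{i<N}G(Z_i)\Bigr\|_2\le\inf_{a\in\Hs}\Bigl\{6\sqrt N\,\|G-G_a\|+8\sqrt{L/\gamma}\,\|a\|\Bigr\}.
\end{equation}
\end{theorem}

We use two inequalities, both valid for $p\ge2$. A Hilbert-valued martingale with $L$ increments of norm at most one has $L^p$ norm at most $C\sqrt{pL}$ \cite[Theorem 3.5]{Pinelis}. Real martingale differences $\Delta_j$ with conditional variances $v_j$ satisfy \cite[Theorem 4.1]{Pinelis}
\begin{equation}\label{eq:rosenthal}
\Bigl\|\sum_j\Delta_j\Bigr\|_p\le C\sqrt p\,\Bigl\|\Bigl(\sum_jv_j\Bigr)^{1/2}\Bigr\|_p+Cp\,\bigl\|\max_j|\Delta_j|\bigr\|_p .
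\end{equation}

\begin{proof}
We work with the reset process. Note that $n\ge2$, $p>2$, $\gamma\le1$, and $\max(M,n)\le e^p$.

\paragraph{Step 1: A linear recursion.}
Let $Q:\mathcal K\to\Hs$, $QG=\int G\psi\,d\Lambda$, be the adjoint of $a\mapsto G_a$. Put
\[
\K G=G_{QG},\qquad \T=I-\gamma\K,\qquad \Gamma a=QG_a .
\]
The operators $\K$ and $\Gamma$ are positive contractions, so $0\le\T\le I$. Also $\T^jG_a=G_{a_j}$, where $a_j=(I-\gamma\Gamma)^ja$ satisfies $\|a_j\|\le\|a\|$. Since $\sum_{j\ge0}x(1-\gamma x)^{2j}\le1/\gamma$ for $0\le x\le1$, the spectral theorem gives
\begin{equation}\label{eq:energy}
\sum_{j\ge0}\|\T^jG_a\|^2\le\|a\|^2/\gamma .
\end{equation}

Let $A_k(G)=\sum_{i<2kL}G(Z_i)$. Then $A_k(G_a)=\ip{W_k}a$, and therefore
\[
\ip{G_{W_k}}G=\ip{W_k}{QG}=A_k(\K G).
\]
Let $\Delta_k(G)$ be the sum of $G$ over round $k$, minus its conditional mean given $\F_{k-1}$. The free phase contributes zero to this mean. Lemmas~\ref{lem:LR}(b) and \ref{lem:coupling}(a) give
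\[
A_k(G)=A_{k-1}(\T G)+\Delta_k(G)+r_k(G),\qquad
|r_k(G)|\le\varepsilon(W_{k-1})\sqrt L\,\|G\| .
\]
Define
\[
V_k(G)=\sum_{j=1}^k\Delta_j(\T^{k-j}G),\qquad
\Omega_k=\{\varepsilon(W_j)\le1/n\ \text{ for all }0\le j<k\}.
\]
Iterating the recursion, we obtain for $k\le n$
\begin{equation}\label{eq:AV}
|A_k(G)-V_k(G)|\le\sqrt L\,\|G\|\qquad\text{on }\Omega_k .
\end{equation}

\paragraph{Step 2: Moments.}
The variable $\Delta_j(G)$ has three parts: the free sum, the steered sum, and the conditional mean of the steered sum. By Lemma~\ref{lem:coupling}(b) and Jensen's inequality, for $r\ge2$,
\begin{equation}\label{eq:Delta}
\E\bigl[|\Delta_j(G)|^r\mid\F_{j-2}\bigr]^{1/r}\le4\bigl(\E_0|\Sigma(G)|^r\bigr)^{1/r}.
\end{equation}
Taking $r=2$ and using orthogonality and \eqref{eq:energy}, we get
\begin{equation}\label{eq:V2}
\|V_k(G)\|_2\le4\sqrt L\Bigl(\sum_{j<k}\|\T^jG\|^2\Bigr)^{1/2}
\le4\sqrt{Lk}\,\|G-G_a\|+4\sqrt{L/\gamma}\,\|a\| .
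\end{equation}
With \eqref{eq:AV}, this implies
\begin{equation}\label{eq:W2}
\|\one_{\Omega_k}\ip{W_k}a\|_2\le5\sqrt{L/\gamma}\,\|a\| .
\end{equation}

For the $p$-th moment, split $V_k(G_a)$ according to the parity of $j$. Each part is a martingale in which the term with index $j$ is centered given $\F_{j-2}$. By \eqref{eq:energy} and \eqref{eq:Delta}, its conditional variances sum to at most $16L\|a\|^2/\gamma$. Since $|G_{a_j}|\le\|a\|$, each term has $L^p$ norm at most $C\sqrt{pL}\,\|a\|$. The same bound holds for the maximum of the terms, because $n^{1/p}\le e$. Now apply \eqref{eq:rosenthal} and \eqref{eq:AV}, and use $p\le\gamma^{-1/2}$:
\begin{equation}\label{eq:Wp}
\|\one_{\Omega_k}\ip{W_k}a\|_p\le C\sqrt L\,\bigl(\sqrt{p/\gamma}+p^{3/2}\bigr)\|a\|\le C\sqrt{pL/\gamma}\,\|a\| .
\end{equation}

\paragraph{Step 3: The linear regime persists.}
We have $\Sigma(G_w)=\ip w\Psi$, where $\Psi=\sum_{i<L}\psi(Z_i)$ satisfies $\E_0\|\Psi\|^p\le(C\sqrt{pL})^p$. Put $w=W_k$ in Lemma~\ref{lem:LR}(c), where the fair phase is independent of $W_k$. By Fubini's theorem we may apply \eqref{eq:Wp} with $a=\Psi$ and with $a=\psi(z)$. This gives
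\[
\E\bigl[\one_{\Omega_k}\varepsilon(W_k)^2\bigr]
\le(Cp\sqrt\gamma)^p+ML^{1-p/2}(C\sqrt{p\gamma})^p\le(C\sqrt\kappa)^p .
\]
Choose $\kappa$ so that the right side is at most $e^{-p}\le\delta/n^3$. Markov's inequality gives $\Prob(\Omega_k\setminus\Omega_{k+1})\le\delta/n$. Since $\varepsilon(0)=0$, the event $\Omega_1$ is certain. Hence $\Prob(\Omega_n)\ge1-\delta$.

\paragraph{Step 4: Conclusion.}
Let $E$ be the intersection of $\Omega_n$ with the event that the coupling succeeds. The first $N$ steps consist of $n-1$ complete rounds and initial segments of at most two phases. By Lemma~\ref{lem:coupling}(b), these segments contribute at most $3\sqrt L\,\|G\|$ in $L^2$. Combining this with \eqref{eq:AV} and \eqref{eq:V2}, the left side of \eqref{eq:oracle} is at most
\[
4\sqrt{L(n-1)}\,\|G-G_a\|+4\sqrt{L/\gamma}\,\|a\|+4\sqrt L\,\|G\| .
\]
Finally, use $\|G\|\le\|G-G_a\|+\|a\|$ and $L\le L(n-1)\le N/2$.
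\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt} and Corollary~\ref{cor:zero}]
Assume $\mu(f)=0$, and let $F(x,u)=H(x,\Phi(x,u))$. We first check that
\begin{equation}\label{eq:complete}
\inf_{a\in\Hs}\int\Var_\nu\bigl(F(x,\cdot)-\ip a{\varphi(x,\cdot)}\bigr)\,\mu(dx)=0 .
\end{equation}
For input features, this follows from the density of simple functions in $L^2(\mu\otimes\nu)$. For state features, let $h^{[R]}$ be $h$ clipped to $[-R,R]$. The difference $h-h^{[R]}$ is a $1$-Lipschitz function of $h$. Its variance under $P(x,\cdot)$ is therefore at most $s_f(x)^2$, and tends to zero as $R\to\infty$, for $\mu$-a.e.\ $x$. By dominated convergence it suffices to approximate $h^{[R]}$. This can be done in $L^2(\mu)$ by finite combinations of the $\one_{C_l}$, which proves \eqref{eq:complete} since $\mu P=\mu$.

Take $\delta=1/n$. For large $N$ we have $M\le n$, so $\gamma=(\log n)^{-3}$ satisfies the condition of Theorem~\ref{thm:finite}. Also $L/(\gamma N)\to0$. Apply \eqref{eq:oracle} to $G=F^\circ$ with $a$ fixed, let $N\to\infty$, and then use \eqref{eq:circ} and \eqref{eq:complete}. We obtain $\sum_{i<N}F^\circ(Z_i)=o_\Prob(\sqrt N)$.

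By Lemma~\ref{lem:coupling}, identity \eqref{eq:decomp} holds at every step with probability tending to one, and $g(Y_0)$ and $g(Y_N)$ are bounded in probability. Since $H(Y_i,Y_{i+1})=\bar F(Z_i)+F^\circ(Z_i)$, it follows that
\begin{equation}\label{eq:linear}
\sqrt N\bigl(\bar f_N-\mu(f)\bigr)=\frac1{\sqrt N}\sum_{i<N}\bar F(Z_i)+o_\Prob(1).
\end{equation}

The variable $\bar F(Z_i)$ does not involve $J_i$. Given the past, it is an average of $m(Y_i)$ independent centered variables, with variance $s_f(Y_i)^2/m(Y_i)$. In the setting of Corollary~\ref{cor:zero}, Lemma~\ref{lem:lln} shows that these variances sum to $o_\Prob(N)$. The right side of \eqref{eq:linear} then tends to zero.

For fixed $m$, the average of the conditional variances tends to $\mu(s_f^2/m)$. Let
\[
q_c(x)=\E\bigl[\bar F(Z_i)^2\one_{\{|\bar F(Z_i)|>c\}}\mid Y_i=x\bigr].
\]
Then $\mu(q_c)\to0$ as $c\to\infty$, and Lemma~\ref{lem:lln} applied to $q_c$ gives the conditional Lindeberg condition. The martingale CLT \cite[Corollary 3.1]{HH} completes the proof.
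\end{proof}

\begin{remark}[Finitely many features]
The proof needs only vectors $a$ with finite support. One may therefore keep just the first $l_N$ features, for any $l_N\to\infty$. The bookkeeping then takes $O(Ml_N)$ feature evaluations and operations per step.
\end{remark}

\section{Consequences for Confidence Bounds}\label{sec:CI}

Selection acts across many rounds, while a single phase remains close to stationary. Batch statistics from the selected run therefore estimate the original $\sigma_f$, and the factor $M$ must be inserted by hand. We use absolute values because squared batch sums need not be uniformly integrable. Put
\[
\hat\sigma_N=\sqrt{\frac\pi2}\;\frac1{n-1}\sum_{k=1}^{n-1}
\Bigl|\frac1{\sqrt L}\sum_{i=(2k-1)L+1}^{2kL}\bigl(f(Y_i)-\bar f_N\bigr)\Bigr| .
\]

\begin{corollary}[Asymptotically exact intervals]\label{cor:CI}
In the setting of Theorem~\ref{thm:clt}, let $m\equiv M$ and $\sigma_f>0$. Then $\hat\sigma_N\to\sigma_f$ in probability. Hence the interval $\bar f_N\pm z_{1-\alpha/2}\,\hat\sigma_N/\sqrt{MN}$ covers $\mu(f)$ with probability tending to $1-\alpha$.
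\end{corollary}

\begin{proof}
Since $\sqrt L(\bar f_N-\mu(f))\to0$ in probability, we may replace $\bar f_N$ by $\mu(f)$ in $\hat\sigma_N$. We may also pass to the reset process. Let $R_k$ be the $k$-th absolute value, and let $R$ be the same statistic for a fair phase.

As $f\in\V$, the moments $\E_0R^2$ are bounded. The CLT then gives $\E_0R\to\sqrt{2/\pi}\,\sigma_f$. By Lemma~\ref{lem:coupling}(a),
\[
\bigl|\E[R_k\mid\F_{k-1}]-\E_0R\bigr|\le(\E_0R^2)^{1/2}d_k,\qquad d_k^2=\E_0\bigl(D(W_{k-1})-1\bigr)^2 .
\]
Lemma~\ref{lem:LR}(a) and \eqref{eq:W2} give $\E d_k^2\le25\gamma+\delta\to0$, uniformly in $k$. Finally, the martingale differences $R_k-\E[R_k\mid\F_{k-1}]$ are bounded in $L^2$, so their average tends to zero.
\end{proof}

For $M=2$ this uses asymptotically as many evaluations of $\Phi$ as the conservative interval of \cite{BD}. It is asymptotically shorter by a factor of at least $\sqrt2$.

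\section{An Information Bound for Branching Algorithms}\label{sec:info}

\subsection{Local Perturbations}

Fix $f\in\V$ with $\mu(f)=0$. Let $\chi$ be a bounded measurable function on $S\times S$ with $\int\chi(x,y)P(x,dy)=0$ for all $x$. Define
\[
P_t(x,dy)=(1+t\chi(x,y))P(x,dy),\qquad
b_\chi(x)=\int\chi(x,y)H(x,y)P(x,dy).
\]
Call $\chi$ \emph{admissible} if, for small $|t|$, the kernel $P_t$ has a unique invariant law $\mu_t$, this law integrates $f$, and
\begin{equation}\label{eq:derivative}
\mu_t(f)=\mu(f)+t\,\mu(b_\chi)+o(t).
\end{equation}
Write $\E_t$ for expectation when calls are answered by $P_t$. The risk in Theorem~\ref{thm:opt} is
\[
\Risk(\hat\mu)=\sup_{\chi\text{ admissible}}\ \sup_{c>0}\ \limsup_{B\to\infty}\ \sup_{|t|\le c/\sqrt B}
\E_t\min\bigl\{B(\hat\mu_B-\mu_t(f))^2,\,c\bigr\}.
\]

For any branching algorithm, the likelihood ratio of $P_t$ against $P$ is $\prod_k(1+t\chi(x_k,y_k))$, where $y_k$ answers the query $x_k$. Its second moment under $P$ is at most $(1+t^2\|\chi\|_\infty^2)^B$. This gives \emph{contiguity}: events whose probability tends to zero under $P$ also have vanishing probability under $P_t$, uniformly in $|t|\le c/\sqrt B$.

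Without a mixing rate, a small perturbation can destroy recurrence. The next lemma supplies enough perturbations that do not.

\begin{lemma}[Admissible perturbations]\label{lem:admissible}
If there is $R<\infty$ such that $\chi(x,y)=0$ whenever $\omega(y)>R$, then $\chi$ is admissible.
\end{lemma}

\begin{proof}
The signed kernel $\mathsf D(x,dy)=\chi(x,y)P(x,dy)$ has total mass zero and is carried by $\{\omega\le R\}$. Hence
\[
\mathsf B(x,\cdot):=\sum_{k\ge0}\mathsf DP^k(x,\cdot)=\int\mathsf D(x,dy)\sum_{k\ge0}\bigl(P^k(y,\cdot)-P^k(x_*,\cdot)\bigr)
\]
satisfies $\|\mathsf B(x,\cdot)\|_f\le R\|\chi\|_\infty$ and $\mathsf B(I-P)=\mathsf D$. For small $|t|$, the series $\mu_t=\sum_{j\ge0}t^j\mu\mathsf B^j$ converges in $\|\cdot\|_f$. It has mass one and satisfies $\mu_t=\mu+t\mu_t\mathsf B$. Multiplying by $I-P$ gives $\mu_tP_t=\mu_t$.

For small $|t|$, the laws $P_t(x,\cdot)$ and $P(x,\cdot)$ are equivalent for each $x$. So $P_t$ is $\mu$-irreducible and has at most one invariant law. The positive and negative parts of $\mu_t$ are invariant and mutually singular, so the negative part vanishes. Finally $\mathsf Bf=\mathsf Dh=b_\chi$ almost everywhere, which gives \eqref{eq:derivative}.
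\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:opt}]
We may assume that exactly $B$ calls are made.

\paragraph{Step 1: One perturbation.}
Let $\chi$ be admissible, with $\theta=\mu(b_\chi)\ne0$. Put $I(x)=\int\chi(x,y)^2P(x,dy)$. Suppose that for some constant $\bar I>0$ and every $c>0$,
\begin{equation}\label{eq:fisher}
\sup_{|t|\le c/\sqrt B}\frac1B\,\E_t\sum_{k\le B}I(x_k)\le\bar I+o(1).
\end{equation}
We claim that $\Risk(\hat\mu)\ge\theta^2/\bar I$.

The score $\sum_k\chi(x_k,y_k)/(1+t\chi(x_k,y_k))$ is a martingale under $P_t$. The Fisher information is therefore at most $B(\bar I+o(1))$ for $|t|\le c/\sqrt B$. Let $\hat t$ be $(\hat\mu_B-\mu(f))/\theta$, clipped to this interval. The cosine-squared prior on the interval has information $\pi^2B/c^2$. The van Trees inequality \cite{GillLevit} bounds the Bayes risk below by the reciprocal of the sum of the two informations, so
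\[
\sup_{|t|\le c/\sqrt B}B\,\E_t(\hat t-t)^2\ge\frac1{\bar I+\pi^2/c^2+o(1)} .
\]
By \eqref{eq:derivative}, $\sqrt B|\hat\mu_B-\mu_t(f)|\ge|\theta|\sqrt B|\hat t-t|-o(1)$, uniformly on the interval. Moreover $\theta^2B(\hat t-t)^2\le4c^2\theta^2$, so truncating the loss above this level does not affect the bound. Letting $c\to\infty$ proves the claim.

\paragraph{Step 2: Least favorable perturbations.}
Let $O_R=\{\omega\le R\}$. Let $c_R(x)$ be the mean of $h$ under $P(x,\cdot)$ conditioned on $O_R$, with $c_R(x)=0$ if $P(x,O_R)=0$. Put
\[
\chi_R(x,y)=\one_{O_R}(y)\bigl(h(y)-c_R(x)\bigr),\qquad
s_R(x)^2=\int\chi_R(x,y)^2P(x,dy).
\]
Then $|\chi_R|\le2R$, and $\chi_R$ is admissible by Lemma~\ref{lem:admissible}. Almost everywhere, $b_{\chi_R}=s_R^2$ and $s_R\uparrow s_f$ as $R\to\infty$.

For (a), take $\chi=\chi_R/(s_R(x)+1/R)$, which is also admissible. Then $I\le1$ at every state, so \eqref{eq:fisher} holds with $\bar I=1$ for every algorithm. Also $\theta\ge\mu(s_R)-1/R$, and this tends to $\rho_f$.

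For (b), take $\chi=\chi_R$. The hypothesis on the queries and contiguity give \eqref{eq:fisher} with $\bar I=\mu(s_R^2)=\theta$. Thus $\Risk(\hat\mu)\ge\mu(s_R^2)$, and this tends to $\sigma_f^2$.
\end{proof}

\subsection{Attaining the Bounds}

\begin{lemma}[Regularity]\label{lem:regular}
Let $\chi$ be admissible and let $t=t_N=O(N^{-1/2})$. Run the selected chain of Theorem~\ref{thm:clt} with calls answered by $P_t$. Then it makes $N(\mu(m)+o_\Prob(1))$ calls, and
\[
\sqrt N\bigl(\bar f_N-\mu_t(f)\bigr)\xrightarrow{d}\Normal\bigl(0,\mu(s_f^2/m)\bigr).
\]
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\sqrt N\,t\to\tau$. By contiguity, Lemma~\ref{lem:lln} and \eqref{eq:linear} remain true, with $\bar F(Z_i)$ read as the average of $H(Y_i,\cdot)$ over the candidate states. This gives the number of calls.

The conditional mean of $\bar F(Z_i)$ is now $t\,b_\chi(Y_i)$, where $|b_\chi|\le\|\chi\|_\infty s_f$. Its conditional variance is $(1+O(t))\,s_f(Y_i)^2/m(Y_i)$. For large $N$, the joint law of the candidates is at most twice its unperturbed law, so the Lindeberg condition persists. Hence
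\[
\sqrt N(\bar f_N-\mu(f))\xrightarrow{d}\Normal\bigl(\tau\mu(b_\chi),\mu(s_f^2/m)\bigr).
\]
Now subtract \eqref{eq:derivative}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:opt}]
For (b), take the largest $N$ with $L_N+MN\le B$, so that $N\sim B/M$. The hypothesis on the queries holds by Lemma~\ref{lem:lln}, and Lemma~\ref{lem:regular} gives $\Risk=\sigma_f^2$.

For (c), let $m_1,m_2,\dots$ enumerate the positive integer-valued simple functions over the algebra $(C_l)$. Put $v_j=\mu(s_f^2/m_j)$. We claim that
\begin{equation}\label{eq:neyman}
\inf_j\mu(m_j)\,v_j=\rho_f^2 .
\end{equation}
The Cauchy--Schwarz inequality gives the lower bound. For the upper bound, fix a rational $\epsilon>0$. Approximate $s_f+\epsilon$ in $L^1(\mu)$ by rational-valued simple functions $q\ge\epsilon$ over the algebra. By dominated convergence,
\[
\mu(q)\,\mu(s_f^2/q)\longrightarrow(\rho_f+\epsilon)\,\mu\bigl(s_f^2/(s_f+\epsilon)\bigr)\le(\rho_f+\epsilon)\rho_f .
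\]
The left side is unchanged when $q$ is rescaled to have integer values. This proves \eqref{eq:neyman}.

The algorithm $\hat\mu^{(K)}$ has two stages, and all its runs start from one fixed state. Let $\ell=\lceil B^{1/3}\rceil$. For each $j\le K$, make $\ell$ independent selected runs of length $\ell$ with allocation $m_j$. This takes $O(B^{2/3})$ calls. Let $\hat c_j$ be the average of $m_j(Y_i)$ along the first of these runs. Let $\hat v_j$ be $\ell$ times the squared ratio of the interquartile range of the $\ell$ averages to that of $\Normal(0,1)$. By Lemma~\ref{lem:lln} and Theorem~\ref{thm:clt}, $\hat c_j\to\mu(m_j)$ and $\hat v_j\to v_j$ in probability. By contiguity, this also holds under the perturbations.

Choose $j$ to minimize $\hat c_j\hat v_j$. Make a fresh run with allocation $m_j$ and length $\lfloor(1-1/K)B/\hat c_j\rfloor$, and output its average. If the budget would be exceeded, stop and output zero. Apply Lemma~\ref{lem:regular} conditionally on the pilot runs. It shows that the budget is exceeded with probability tending to zero, and that
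\[
\Risk(\hat\mu^{(K)})\le(1-1/K)^{-1}\min_{j\le K}\mu(m_j)\,v_j .
\]
Together with \eqref{eq:neyman} and part (a), this proves (c).
\end{proof}

\section{Case Study: Two AR(1) Processes}\label{sec:ar1}

\subsection{Gaussian innovations}

We first compare selection with averaging the tangent draws. For any Harris ergodic chain and $f\in\V$, put $d(x,y)=f(y)-Pf(x)$. By \eqref{eq:decomp}, the centered sum of $f(\widetilde X_{i+1})$ along a stationary backbone has martingale increments $(H-d)(X_i,X_{i+1})+d(X_i,\widetilde X_{i+1})$. Its CLT variance is
\[
\|H-d\|_2^2+\|d\|_2^2=\tfrac12\sigma_f^2+2\|d-\tfrac12H\|_2^2 .
\]
The first term on the right is the bound of Theorem~\ref{thm:opt}(b) for two calls per step. The second measures the inefficiency of the tangent average.

For $X_{i+1}=rX_i+U_i$ with $|r|<1$, standard normal $U_i$ and $f(x)=x$, we have $d=(1-r)H$. The display then becomes $\sigma_f^2\bigl(\frac12+2(r-\frac12)^2\bigr)$, as computed in \cite{BD}. So the tangent average attains $\sigma_f^2/2$ only at $r=\frac12$. The selected chain attains it for every $r$ and every $f\in\V$.

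\subsection{Two-point innovations}

Now let $X_{i+1}=(X_i+U_i)/2$, where the $U_i$ are fair signs. In binary coordinates,
\[
S=\{-1,1\}^{\mathbb N},\qquad \Phi(x,u)=(u,x_1,x_2,\dots),
\]
and $\mu$ is the uniform product measure. This chain is ergodic and contracting, but it is not Harris. Let $\mathcal M=\{f\in L^2(\mu):Pf=0\}$. Each $f\in\mathcal M$ lies in $\V$, has mean zero, and satisfies the CLT with $\sigma_f^2=\mu(f^2)$.

\begin{proposition}[No uniform reduction]\label{prop:counter}
For each $N$, let $Y_0\sim\mu$ and $Y_{i+1}=\Phi(Y_i,V_i)$, where $V_0,\dots,V_{N-1}$ are arbitrary random signs. There is no $\vartheta\in[0,1)$ such that
\[
\mathcal L_Nf:=\frac1{\sqrt N}\sum_{i=1}^Nf(Y_i)\xrightarrow{d}\Normal(0,\vartheta\sigma_f^2)\qquad\text{for all }f\in\mathcal M .
\]
\end{proposition}

The idea is that the state remembers all past signs. An observable can then detect that they have been balanced.

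\begin{proof}
Suppose that such a $\vartheta$ exists, and fix $\vartheta'\in(\vartheta,1)$.

\paragraph{Step 1: Equicontinuity.}
The law of $Y_i$ is at most $2^i\mu$, so each $\mathcal L_N$ is continuous from $\mathcal M$ to convergence in probability. The closed sets
\[
\bigl\{f\in\mathcal M:\ \Prob(|\mathcal L_Nf|>k)\le\tfrac18\ \text{ for all }N\ge k\bigr\},\qquad k\ge1,
\]
cover $\mathcal M$. By Baire's theorem one of them contains a ball. Taking differences and rescaling, we find $\epsilon\in(0,\frac13)$ such that, for all large $N$ and all $f\in\mathcal M$,
\begin{equation}\label{eq:baire}
\|f\|_2\le\epsilon\quad\Longrightarrow\quad\Prob(|\mathcal L_Nf|>1)\le\tfrac14 .
\end{equation}

\paragraph{Step 2: A rare event.}
Let $\mathbf f(x)=(x_1x_2,\dots,x_1x_{q+1})$. Its coordinates are orthonormal in $\mathcal M$, so $\mathcal L_N\mathbf f\xrightarrow{d}\Normal(0,\vartheta I_q)$. For large $q$, and then large $N$, it follows that
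\begin{equation}\label{eq:balanced}
\Prob\bigl(|\mathcal L_N\mathbf f|^2\le\vartheta'q\bigr)\ge0.98 .
\end{equation}
Let $(\zeta_j)_{j>-q}$ be fair independent signs. Let $E_N$ be the event that
\[
\Bigl|\sum_{j=a+1}^{a+N}\mathbf f(\zeta_j,\dots,\zeta_{j-q})\Bigr|^2\le\vartheta'qN\qquad\text{for some }0\le a<N .
\]
By the functional martingale CLT,
\[
\limsup_N\Prob(E_N)\le\Prob\Bigl(\min_{0\le a\le1}|\mathbf B(a+1)-\mathbf B(a)|^2\le\vartheta'q\Bigr),
\]
where $\mathbf B$ is a standard Brownian motion in $\mathbb R^q$. The law of large numbers in $C[0,1]$ shows that the right side tends to zero as $q\to\infty$. Fix $q$, and then $N\ge q$, so that \eqref{eq:baire} and \eqref{eq:balanced} hold and $\Prob(E_N)\le\epsilon^2/4$.

\paragraph{Step 3: A clock.}
There is a function $\ell:S\to\{0,\dots,2N-1\}$, depending only on the coordinates $x_j$ with $j>3N$, such that $\mu(\ell=l)\le1/N$ for $l\ge1$ and
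\begin{equation}\label{eq:clock}
\Prob\bigl(\ell(Y_0)<N\ \text{ and }\ \ell(Y_i)=\ell(Y_0)+i\ \text{ for all }i\le N\bigr)\ge0.4 .
\end{equation}
To construct it, take a Rokhlin tower of height $2N$ and measure at least $0.99$ for the two-sided shift. Set its level function to zero off the tower. Approximate this function, with error probability at most $1/(100N)$, by a function of finitely many coordinates, and translate those coordinates beyond $3N$. This gives \eqref{eq:clock} for the stationary chain. The event in \eqref{eq:clock} depends only on $Y_0$, so the choice of the $V_i$ does not affect it.

\paragraph{Step 4: A bad observable.}
For $0\le l<2N$, let $\Pi_l(x)$ be the conditional probability of $E_N$ given $(\zeta_l,\dots,\zeta_{1-q})=(x_1,\dots,x_{l+q})$. Write $x'=(x_2,x_3,\dots)$. Define
\[
f(x)=2\sqrt N\bigl(\Pi_l(x)-\Pi_{l-1}(x')\bigr)\quad\text{if }l=\ell(x)\ge1,
\]
and $f(x)=0$ otherwise. The clock is independent of the coordinates used by the $\Pi_l$. The martingale property therefore gives $Pf=0$ and $\|f\|_2^2\le4\Prob(E_N)\le\epsilon^2$.

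On the event in \eqref{eq:clock}, with $a=\ell(Y_0)$, the sum telescopes:
\[
\mathcal L_Nf=2\bigl(\Pi_{a+N}(Y_N)-\Pi_a(Y_0)\bigr).
\]
If the event in \eqref{eq:balanced} also occurs, then $\Pi_{a+N}(Y_N)=1$. On the other hand, $\Pi_{\ell(Y_0)}(Y_0)$ has mean $\Prob(E_N)$, so it is at least $\frac12$ with probability at most $\epsilon^2/2<0.06$. Hence $\Prob(\mathcal L_Nf>1)\ge0.4-0.02-0.06>\frac14$. This contradicts \eqref{eq:baire}.
\end{proof}

\section{Conclusion}

For Harris ergodic chains and observables in $\V$, tangent draws can be converted into accuracy with no first-order loss. Choosing among $M$ candidates divides the asymptotic variance of every such observable by $M$. With a state-dependent number of candidates, one trajectory comes arbitrarily close to the information bound for all branching algorithms.

These limits are taken for a fixed chain, with the run length known in advance. At finite $N$, the remainder in Theorem~\ref{thm:finite} depends on how well the features approximate the Poisson solution, and generic features may do this poorly in high dimension. The pilot search in Theorem~\ref{thm:opt}(c) proves attainability and is not designed for practical use. Choosing good features and allocations for particular samplers is a natural next problem.

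\begin{thebibliography}{99}
\small

\bibitem{ALS} R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. \emph{Proc. STOC}, 2021.

\bibitem{Berbee} H. C. P. Berbee. \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112, 1979.

\bibitem{BD} N. Bou-Rabee and V. H. de la Pe\~na. Decoupling for Markov chains. arXiv:2512.19351, 2025.

\bibitem{Chen} S. Chen. \emph{Consistency and Convergence Rate of Markov Chain Quasi Monte Carlo with Examples}. PhD thesis, Stanford University, 2011.

\bibitem{CDO} S. Chen, J. Dick and A. B. Owen. Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. \emph{Ann. Statist.} 39:673--701, 2011.

\bibitem{DYA} V. H. de la Pe\~na, H. Yao, D. Alemayehu and V. K. de la Pe\~na. Sharp decoupling inequalities for the variances and second moments of sums of dependent random variables. arXiv:2512.19063.

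\bibitem{DJ} J.-F. Delmas and B. Jourdain. Does waste recycling really improve the multi-proposal Metropolis--Hastings algorithm? An analysis based on control variates. \emph{J. Appl. Probab.} 46, 2009.

\bibitem{DRZ} J. Dick, D. Rudolf and H. Zhu. Discrepancy bounds for uniformly ergodic Markov chain quasi-Monte Carlo. \emph{Ann. Appl. Probab.} 26:3178--3205, 2016.

\bibitem{DA} Q. Ding and V. Anantharam. True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532, 2026.

\bibitem{DHE} V. Doshi, J. Hu and D. Y. Eun. Self-repellent random walks on general graphs: achieving minimal sampling variance via nonlinear Markov chains. \emph{Proc. ICML}, 2023.

\bibitem{DFGR} R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas. The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields} 174, 2019.

\bibitem{DM} R. Dwivedi and L. Mackey. Kernel thinning. \emph{J. Mach. Learn. Res.} 25, 2024.

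\bibitem{GillLevit} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1:59--79, 1995.

\bibitem{GL} M. I. Gordin and B. A. Lif\v sic. The central limit theorem for stationary Markov processes. \emph{Soviet Math. Dokl.} 19:392--394, 1978.

\bibitem{GW} P. E. Greenwood and W. Wefelmeyer. Efficiency of empirical estimators for Markov chains. \emph{Ann. Statist.} 23:132--143, 1995.

\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{HG} S. G. Henderson and P. W. Glynn. Approximating martingales for variance reduction in Markov process simulation. \emph{Math. Oper. Res.} 27:253--271, 2002.

\bibitem{HP} A. E. Holroyd and J. Propp. Rotor walks and Markov chains. \emph{Contemp. Math.} 520:105--126, 2010.

\bibitem{SRMC} J. Hu, L. Chen, G. Kim, J. Choi, B. Han and D. Y. Eun. Score-repellent Monte Carlo: toward efficient non-Markovian sampler with constant memory in general state spaces. arXiv:2604.22948, 2026.

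\bibitem{MT} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{Owen} A. B. Owen. Randomized quasi-Monte Carlo integration. arXiv:2608.17143, 2026.

\bibitem{Penev} S. Penev. Efficient estimation of the stationary distribution for exponentially ergodic Markov chains. \emph{J. Statist. Plann. Inference} 27, 1991.

\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22:1679--1706, 1994.

\bibitem{WAS} R. J. Webber, D. Aristoff and G. Simpson. A splitting method to reduce MCMC variance. arXiv:2011.13899, 2020.

\end{thebibliography}

\end{document}
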